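\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}[section]
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\cZ{{\mathcal Z}}
\def\Res{{\rm Res}}
\def\discrim{{\rm discrim}}
\def\lc{{\rm lc}}
\def\Nproj{{\tt Nproj}}

\title{\textbf{Sums of Squares under CAD Projection:\\ a Hilbert-type Theorem for Discriminants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p_1,\ldots,p_r$ be real forms of degree $m\ge1$ in $n\ge2$ variables. The discriminant of $p_1^2+\cdots+p_r^2$, suitably signed, is a nonnegative polynomial in the coefficients of the $p_i$. For $n=2$ this sign rule underlies the simplified CAD projection of Han, Jin and Xia. We determine when this polynomial is itself a sum of squares. It is zero if $r<n$. For $r\ge n$ it is a sum of squares exactly when $m=1$, or $n=r=2$, or $(n,m,r)=(2,2,3)$. In all other cases no odd power of it is a sum of squares, even after multiplication by a polynomial that is positive away from the origin. For $n=2$ we find all nonzero real points at which it is not a sum of squares of formal power series. We also construct a sum of four squares in $\R[x,y,t]$, monic and quartic in $t$, whose discriminant in $t$ is not a sum of squares in $\R[x,y]$.
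\end{abstract}

\section{Introduction}

Let $A=(p_1,\ldots,p_r)$ be a tuple of real forms of degree $m\ge 1$ in $n\ge2$ variables, and put $F=p_1^2+\cdots+p_r^2$. The discriminant
\[\Delta_{n,m,r}(A)=\Res(\partial F/\partial x_1,\ldots,\partial F/\partial x_n)\]
is a nonnegative polynomial in the coefficients of $A$ (Lemma \ref{lem:prod}). For $n=2$ it is a positive constant times $(-1)^m\discrim(F(t,1),t)$. Write SOS for ``a sum of squares'', of real polynomials unless another ring is named. We study three problems.

\medskip
\textbf{Problem 1.} Find all $(n,m,r)$ for which $\Delta_{n,m,r}$ is SOS.

\textbf{Problem 2.} Find the nonzero real tuples at which $\Delta_{2,m,r}$ is SOS in the ring of formal power series.

\textbf{Problem 3.} Find the least number of variables of an SOS polynomial whose discriminant in one variable is not, up to sign, SOS.
\medskip

The problems come from Cylindrical Algebraic Decomposition (CAD). \citet{HJX} observed that if $f(x,t)\ge0$ has degree $2m$ in $t$, then $(-1)^m\discrim(f,t)\ge0$. Their projection operator \Nproj\ uses this to pass from one inequality to inequalities in fewer variables. SOS certificates are another standard way to prove inequalities \citep{parrilo}, so one may ask whether a certificate survives the projection step. Problem 1 with $n=2$ asks for which $m$ and $r$ it always does. Larger $n$ corresponds to several steps, since the discriminant of a generic form of even degree is a factor of its iterated projection \citep{Han}.

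Several nonnegative discriminants are known to be SOS. The classical one is the discriminant of a real symmetric matrix; see \citet{Ily,Lax,Domokos}. For related results, see \citet{Gorodski,SSV,RS}. The closest negative result that we know is due to \citet{Bielawski}. He showed that resultants of certain rank two bundles on real curves without real points are nonnegative but not SOS. To our knowledge, the discriminant of a sum of squares has not been considered from this point of view.

A nonnegative polynomial is called {\em stubborn} if none of its odd powers is SOS. This property is studied by \citet{BKR} and \citet{BBKPRS}. Points at which every denominator in Hilbert's 17th problem must vanish are called {\em bad points}; see \citet{Delzell,Benoist}. Our proofs borrow two ideas from this literature, both descending from \citet{Hilbert}. The summands of a $k$-th power vanish to order $k$ at the real zeros \citep[Lemma 8]{BKR}, and vanishing extends to the Zariski closure of those zeros \citep[Lemma 3.1]{Benoist}.

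In this paper, we solve the three problems. We prove that $\Delta_{n,m,r}$ is SOS if and only if
\begin{equation}\label{eq:list}
r<n,\quad\text{or}\quad m=1,\quad\text{or}\quad n=r=2,\quad\text{or}\quad (n,m,r)=(2,2,3).
\end{equation}
Otherwise it is stubborn and has a nonzero real bad point. For $n=2$ the list reads $r\le2$, or $2m=2$, or $(r,2m)=(3,4)$. This coincides with Hilbert's list of the cases in which all nonnegative forms of degree $2m$ in $r$ variables are SOS. In Problem 2 the only obstruction is a common real zero of the $p_i$, of multiplicity at least $3$ if $r=3$ and at least $2$ if $r\ge4$. The answer to Problem 3 is three.

Section \ref{se:2} explains the method on an example, and Section \ref{se:3} collects the lemmas. Section \ref{se:4} treats the cases in \eqref{eq:list}. Section \ref{se:5} reduces all other cases to three local models and settles them. Problems 2 and 3 are solved in Section \ref{se:6}. Section \ref{se:7} applies the results to quaternionic matrices.

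\section{Main idea}\label{se:2}

Throughout, $a\cdot b=\sum a_ib_i$ and $|a|^2=a\cdot a$, {\em without complex conjugation}. We put $e=(1,0,\ldots,0)$ and $K=\{v\in\C^3\mid |v|^2=0\}$.

\begin{ex}\label{ex:S}
For $a,b\in\R^3$, consider the quartic $f=(t^2-u)^2+\varepsilon|a+bt|^2$. Its discriminant is $256$ times the product of its critical values. For $u\ne0$ these values are $u^2+O(\varepsilon)$ and $\varepsilon|a\pm\sqrt u\,b|^2+O(\varepsilon^2)$. Hence
\begin{equation}\label{eq:S}
\discrim(f,t)=256\,\varepsilon^2u^2S+O(\varepsilon^3),\qquad S=(|a|^2+u|b|^2)^2-4u(a\cdot b)^2 .
\end{equation}
Clearly $S\ge0$ for $u\le0$, and $S=|a+\tau b|^2|a-\tau b|^2$ for $u=\tau^2$. So $S$ is nonnegative. As a quadratic in $u$, it has coprime coefficients and nonzero discriminant, so it is squarefree.

We claim that $S$ is stubborn. Suppose $S^k=\sum Q_i^2$ and let $Q$ be one of the $Q_i$. We use the elementary Lemmas \ref{lem:zeros} and \ref{lem:descent} below.

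Step 1. $S$ vanishes at the points
\[(a,b,u)=(-\tau b,\,b,\,\tau^2)\quad\text{and}\quad (a,b,u)=(b\times c,\ b,\ -|b\times c|^2/|b|^2).\]
So $Q$ vanishes to order at least $k$ there, first for real and hence for complex $\tau,b,c$. The second family consists of all points with $|b|^2\ne0$ and $a\cdot b=|a|^2+u|b|^2=0$.

Step 2. Fix $v\in K\setminus\{0\}$ and substitute $a=\lambda v-\tau b$, $u=\tau^2$. As $v$ varies, these points cover the complex hypersurface $S=0$. The result $\widetilde Q$ of the substitution is homogeneous of degree $2k$ in $(\lambda,b)$.

Step 3. The hyperplane $\lambda=0$ maps into the first family. The polynomial $E=\lambda\, v\cdot b-\tau|b|^2$ is irreducible, and its zeros with $|b|^2\ne0$ map into the second family. So $(\lambda E)^k$ divides $\widetilde Q$. But $(\lambda E)^k$ has degree $3k$ in $(\lambda,b)$, so $\widetilde Q=0$.

Thus every $Q_i$ vanishes on $S=0$, and $S$ is stubborn by Lemma \ref{lem:descent}.
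\end{ex}

The other obstructions follow the same plan. We parametrize the complex hypersurface by marking a singular point. The real zeros then force the summands to vanish on divisors of the parameter space, and we compare degrees. For three cubics the two degrees are equal, and a further condition at the triple roots decides the matter.

\section{Preliminaries}\label{se:3}

\begin{defn}
For a form $F$ of degree $d\ge2$, let $D(F)$ be the resultant of its partial derivatives. For a polynomial $f$ with finitely many complex critical points, let $N(f)$ be the product of its critical values, counted with multiplicity. For a real polynomial $M$, let $\cZ(M)$ be the complex Zariski closure of its set of {\em real} zeros.
\end{defn}

\begin{lem}\label{lem:prod}
Let $f=F(x_1,\ldots,x_{n-1},1)$ and $F_\infty=F(x_1,\ldots,x_{n-1},0)$. If $D(F_\infty)\ne0$, then $f$ has $(d-1)^{n-1}$ critical points, counted with multiplicity, and
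\[D(F)=d^{(d-1)^{n-1}}D(F_\infty)^{d-1}N(f).\]
Moreover, $D(F)\ge0$ for every real nonnegative form $F$.
\end{lem}
\begin{proof}
At a critical point $\xi$ of $f$, Euler's identity gives $\partial_nF(\xi,1)=d\cdot f(\xi)$. The first claim is therefore Poisson's product formula \citep[Chapter 3, Theorem 3.4]{Cox}. If $F\ge0$, then $N(f)\ge0$, since nonreal critical points come in conjugate pairs. The last claim follows by continuity and induction on $n$, starting from $D(ax_1^d)=da$.
\end{proof}

\begin{lem}\label{lem:zeros}
Let $X$ be a list of variables.
\begin{enumerate}
\item[(1)] The lowest nonzero coefficient of an SOS in $\R[X][[\varepsilon]]$ is SOS in $\R[X]$.
\end{enumerate}
Suppose now that $M\in\R[X]$ is nonnegative and $M^k=\sum Q_i^2$.
\begin{enumerate}
\item[(2)] If $M$ is weighted homogeneous of weight $w$, each $Q_i$ is weighted homogeneous of weight $kw/2$.
\item[(3)] Each $Q_i$ vanishes to order at least $k$ at every point of $\cZ(M)$.
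\item[(4)] If $M=R^2T$, where $R$ is real and irreducible over $\C$ and $\cZ(R)=\{R=0\}$, then $T^k$ is SOS.
\end{enumerate}
\end{lem}
\begin{proof}
Neither the lowest nor the highest terms of real squares can cancel. This gives (1) and (2). At a real zero, $M$ has order at least $2$, so for the same reason $Q_i$ has order at least $k$. The derivatives of $Q_i$ of order less than $k$ thus vanish on $\cZ(M)$, which is (3). In (4), it follows that $R^k$ divides every $Q_i$.
\end{proof}

\begin{lem}\label{lem:descent}
Let $M$ be nonnegative, nonconstant and squarefree. Suppose that in every identity $M^k=\sum Q_i^2$ with $k$ odd, all $Q_i$ vanish on the complex hypersurface $M=0$. Then $M$ is stubborn.
\end{lem}
\begin{proof}
Take such an identity with $k$ least. Then $M$ divides every $Q_i$. This is impossible for $k=1$, and for $k\ge3$ it makes $M^{k-2}$ SOS.
\end{proof}

The next lemma records two standard facts.

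\begin{lem}\label{lem:std}
\begin{enumerate}
\item[(1)] If an antiholomorphic involution of a smooth irreducible complex variety has a fixed point, then its fixed points are Zariski dense.
\item[(2)] Let $u_1,\ldots,u_s$ be nowhere vanishing regular functions on an irreducible variety $Y$. Suppose that no nonempty product of distinct $u_j$ is a square in $\C(Y)$. Then the \'etale cover $\ell_j^2=u_j$ $(1\le j\le s)$ of $Y$ is reduced and irreducible.
\end{enumerate}
\end{lem}
\begin{proof}
In (1), the involution is complex conjugation in suitable coordinates near the fixed point, and the identity theorem applies. In (2), the generic fibre is a field by Kummer theory.
\end{proof}

In particular, let $P(u_1,u_2,\ldots)$ be irreducible, and suppose that $u_1,\ldots,u_s$ satisfy the condition on squares in the function field of $P=0$. Then $P(\ell_1^2,\ldots,\ell_s^2,u_{s+1},\ldots)$ is irreducible, because no $\ell_j$ divides it.

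\section{The cases with a sum of squares}\label{se:4}

\begin{prop}\label{prop:sos}
In the cases \eqref{eq:list}, $\Delta_{n,m,r}$ is SOS.
\end{prop}
\begin{proof}
If $r<n$, the $p_i$ have a common nontrivial complex zero. It is a singular point of $F$, so $\Delta_{n,m,r}=0$. If $m=1$, view $A$ as an $r\times n$ matrix. Then $\Delta_{n,1,r}=2^n\det(A^TA)$, which is SOS by the Cauchy--Binet formula.

If $n=r=2$, put $w=p_1+ip_2$ and $G=\discrim(w,t)\Res(w,\bar w,t)$. The product formula for discriminants gives $(-1)^m\discrim(w\bar w,t)=G\overline G$, a sum of two squares.

Finally, let $p_i=a_it^2+b_it+c_i$ for $i=1,2,3$. Let $\Gamma$ be the symmetric matrix with entries $b_ib_j-2(a_ic_j+a_jc_i)$. We claim that
\begin{equation}\label{eq:three}
\discrim(|A|^2,t)=\discrim(\det(zI-\Gamma),z).
\end{equation}
Both sides are invariant under $O(3)$ acting on $A$ and under $SL_2(\R)$ acting on binary forms. We may assume that the $p_i$ are linearly independent and $\Gamma$ is diagonal. Then the $p_i$ form an orthogonal basis for $b^2-4ac$, and $SL_2(\R)$ acts as the identity component of the orthogonal group of this form. So, up to order and signs, we may take $A=(\alpha(t^2+1),\beta(t^2-1),2\gamma t)$. Both sides of \eqref{eq:three} now equal
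\[4096(\alpha^2+\beta^2)^2(\alpha^2+\gamma^2)^2(\beta^2-\gamma^2)^2.\]
As in \citet{Ily}, the right side of \eqref{eq:three} is the Gram determinant of $I,\Gamma,\Gamma^2$ for the trace form. So it is SOS.
\end{proof}

\section{Solving Problem 1 via three local models}\label{se:5}

\subsection{Reduction to a local model}

We dehomogenize by $x_n=1$, and write $\R[[A-A_0]]$ for the ring of formal power series at a real tuple $A_0$. Detecting bad points by lowest terms is a familiar device \citep{Delzell}. The next lemma identifies these terms for $\Delta=\Delta_{n,m,r}$.

\begin{lem}\label{lem:local}
Give $x_1,\ldots,x_{n-1}$ positive integer weights $w_i$. Let $A_0$ be a real tuple and $f_0=|A_0|^2$. Assume that
\begin{enumerate}
\item[(a)] the part of $f_0$ of degree $2m$ has nonzero discriminant $D$;
\item[(b)] the origin is the only singular point of $f_0=0$ in $\C^{n-1}$;
\item[(c)] $A_0=B+(\text{terms of weight}>\omega)$, where $B$ has weight $\omega$ and $|B|^2$ has an isolated critical point at the origin.
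\end{enumerate}
Let $C$ range over a linear space of real tuples of degree at most $m$ whose terms have weight less than $\omega$. If $\Delta^k$ is SOS in $\R[[A-A_0]]$, then $N(|B+C|^2)^k$ is SOS as a polynomial in $C$.
\end{lem}
\begin{proof}
Write $\varepsilon^wx=(\varepsilon^{w_i}x_i)_i$ and put
\[A_\varepsilon(x)=A_0(x)+\varepsilon^\omega C(\varepsilon^{-w}x),\qquad f_\varepsilon=|A_\varepsilon|^2.\]
Then $A_\varepsilon-A_0$ is polynomial in $(C,\varepsilon)$ and divisible by $\varepsilon$. As $\varepsilon\to0$, we have $\varepsilon^{-2\omega}f_\varepsilon(\varepsilon^wx)\to|B+C|^2$.

Let $\mu$ be the Milnor number of $|B|^2$. Adding terms of higher weight does not change it \citep[Section 12]{AGV}, so exactly $\mu$ critical points of $f_\varepsilon$ tend to the origin. By the weighted B\'ezout theorem, $|B+C|^2$ has exactly $\mu$ critical points $\xi$. Since isolated zeros persist with multiplicity, the former points are $\varepsilon^w(\xi+o(1))$. By (a), the other critical points of $f_\varepsilon$ tend to the other critical points of $f_0$. By (b), $f_0$ is nonzero there. Lemma \ref{lem:prod} now gives
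\[\Delta(A_\varepsilon)=c\,N(|B+C|^2)\,\varepsilon^{2\omega\mu}+O(\varepsilon^{2\omega\mu+1}),\]
where $c\ne0$ does not depend on $C$. If $N(|B+C|^2)$ is identically zero, there is nothing to prove. Otherwise $c>0$, because $\Delta$ and $N(|B+C|^2)$ are nonnegative. Apply Lemma \ref{lem:zeros}(1).
\end{proof}

\subsection{Four quadratics}

\begin{prop}\label{prop:1}
Let $A=et^2+a_1t+a_0$ with $a_0,a_1\in\R^4$. Then $M_1=N(|A|^2)$ is stubborn.
\end{prop}
\begin{proof}
Suppose $M_1^k$ is SOS with $k$ odd, and substitute $A=(t^2-u,\eta(a+bt))$. By \eqref{eq:S}, the lowest coefficient in $\eta$ is $(u^2S)^k$. By Lemma \ref{lem:zeros}(1) and (4), $S^k$ is SOS. This contradicts Example \ref{ex:S}.
\end{proof}

\subsection{Three cubics}

\begin{prop}\label{prop:2}
Let $A=et^3+a_2t^2+a_1t+a_0$ with $a_j\in\R^3$. Then $M_2=N(|A|^2)$ is stubborn.
\end{prop}
\begin{proof}
$M_2$ is a constant multiple of the discriminant of the monic sextic $|A|^2$. It has weight $30$ when $a_j$ has weight $3-j$.

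Step 1. {\em A parametrization.} For $v\in K\setminus\{0\}$, consider
\begin{equation}\label{eq:par}
A=\lambda v+b_1\tau+b_2\tau^2+e\tau^3,\qquad \tau=t-y,\quad b_1\in v^\perp,\quad b_2\in\C^3 .
\end{equation}
Then $|A|^2=\tau^2g(\tau)$, where
\[g=2\lambda(v\cdot b_2+(v\cdot e)\tau)+|b_1+b_2\tau+e\tau^2|^2 .\]
If $y$ is a multiple root of $|A|^2$, then $A$ has the form \eqref{eq:par}. Indeed, take $v=A(y)$ if this is nonzero, and otherwise take any $v\in K\setminus\{0\}$ orthogonal to $A'(y)$. Hence the hypersurface $M_2=0$ is irreducible, and the families \eqref{eq:par} with $v\cdot e=1$ have dense union in it.

Fix $v$ with $v\cdot e=1$. Choose $v'$ orthogonal to $v$ and $e$ with $|v'|^2=1$. The parameters $y,b_2,b_1,\lambda$ have weights $1,1,2,3$, and $\delta=\discrim(g,\tau)$ has weight $12$. For $b_2=0$ and $b_1=\beta v+\gamma v'$, we have
\begin{equation}\label{eq:g}
g=\tau^4+2\beta\tau^2+2\lambda\tau+\gamma^2 .
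\end{equation}
The discriminant of the general monic quartic without cubic term is irreducible. On its zero set, parametrized by $(\tau-\rho)^2(\tau^2+2\rho\tau+\zeta)$, the constant term $\rho^2\zeta$ is not a square. So the discriminant of \eqref{eq:g} is irreducible by Lemma \ref{lem:std}(2). All weights are positive, so a factorization of $\delta$ would specialize to a nontrivial one. Thus $\delta$ is irreducible.

At a point with $\lambda\,\delta\, g(0)\ne0$, the only multiple root of $|A|^2$ is the double root $y$. There the differential of the sextic discriminant is a nonzero multiple of evaluation at $y$. Adding $\varepsilon e$ to $A$ changes $|A(y)|^2$ by $2\varepsilon\lambda+\varepsilon^2$. So $dM_2\ne0$ at this point, and $M_2$ is squarefree.

Step 2. {\em The hypersurfaces $\lambda=0$ and $\delta=0$ map into $\cZ(M_2)$.} If $\lambda=0$, then $A=(t-y)(et^2+c_1t+c_0)$. Such tuples are real zeros of $M_2$ for real $y,c_0,c_1$, so all of them lie in $\cZ(M_2)$.

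Let $W$ be the set of $(y_1,y_2,A)$ such that $y_1\ne y_2$ are multiple roots of $|A|^2$ and the vectors $v_j=A(y_j)\in K$ are linearly independent. Write
\[A=L(t)+(t-y_1)(t-y_2)(et+c),\]
where $L$ is linear and $L(y_j)=v_j$. The conditions $A'(y_j)\cdot v_j=0$ prescribe $c\cdot v_1$ and $c\cdot v_2$. So $W$ is a bundle of affine lines over the variety of $(y_1,y_2,v_1,v_2)$, and it is smooth and irreducible.

The involution $(y_1,y_2,A)\mapsto(\bar y_2,\bar y_1,\bar A)$ has a fixed point. To see this, take $y_1=\bar y_2=i$ and $v_1=\bar v_2=(1,i,0)$, and note that $c\cdot v_1$ takes every complex value for real $c$. At any fixed point, $A$ is a real zero of $M_2$. By Lemma \ref{lem:std}(1), $W$ maps into $\cZ(M_2)$.

Now take a point with $b_2=0$, $\delta=0$ and $\lambda\ne0$. By \eqref{eq:g}, every multiple root $\rho$ of $g$ is nonzero. So $A(y)=\lambda v$ and $A(y+\rho)=(\lambda+\beta\rho)v+\gamma\rho v'+\rho^3e$ are independent. This independence persists at nearby points of $\delta=0$. Hence a nonempty open part of this irreducible hypersurface maps into $\cZ(M_2)$, and therefore all of it does.

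Step 3. {\em The condition at a triple root.} Suppose $M_2^k=\sum Q_i^2$, and let $Q$ be one of the $Q_i$. By Step 2 and Lemma \ref{lem:zeros}, the pullback of $Q$ under \eqref{eq:par} is divisible by $(\lambda\delta)^k$. Both have weight $15k$, so
\[Q(A)=c_v(\lambda\delta)^k\]
for a constant $c_v$. Consider the curve
\[y=\varepsilon,\qquad\lambda=1,\qquad b_1=2\varepsilon v',\qquad b_2=v'+3\varepsilon e .\]
Along it, $A=v+v't^2+et^3+O(\varepsilon^2)$, so $Q(A)$ has zero derivative at $\varepsilon=0$. On the other hand, $|A|^2=t^3h(t)+O(\varepsilon^2)$ with $h=t^3+t+2$. Hence $g(t-\varepsilon)=(t+2\varepsilon)h(t)+O(\varepsilon^2)$, and
\[\delta=\discrim(h,t)\,h(-2\varepsilon)^2+O(\varepsilon^2)=-448(1-2\varepsilon)+O(\varepsilon^2).\]
This forces $c_v=0$. Since $v$ was arbitrary, $Q$ vanishes on $M_2=0$, and Lemma \ref{lem:descent} applies.
\end{proof}

\subsection{Three conics}

Let $V_j$ be the space of ternary forms of degree $j$ restricted to $K$. It carries a complex conjugation. The parametrization
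\[s=(\theta_0^2-\theta_1^2,\ i(\theta_0^2+\theta_1^2),\ 2\theta_0\theta_1)\]
of $K$ identifies $V_j$ with the binary forms of degree $2j$.

Let $q=(q_1,q_2,q_3)$ be a basis of the real quadratic forms in $x,y$, and let $H(s)$ be the symmetric $2\times2$ matrix of $s\cdot q$. Call $q$ {\em general} if the binary quartics $|q|^2$ and $\det H\in V_2$ are squarefree. These are nonempty Zariski open conditions.

\begin{prop}\label{prop:3}
Let $q$ be general, and let $A=q+b_1x+b_2y+c$ with $b_1,b_2,c\in\R^3$. Then $M_3=N(|A|^2)$ is stubborn.
\end{prop}
\begin{proof}
Give $b=(b_1,b_2)$ weight $1$ and $c$ weight $2$. There are nine critical values, each of weight $4$, so $M_3$ has weight $36$. Let $\Gamma(s)$ be the symmetric $3\times3$ matrix of the conic $s\cdot A$. Define $\sigma=\sigma(b,c)\in V_3$ by
\[\sigma(s)=-\det\Gamma(s)=\tfrac14(s\cdot b_1,s\cdot b_2)\,{\rm adj}H(s)\,(s\cdot b_1,s\cdot b_2)^T-(s\cdot c)\det H(s).\]
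It has weight $2$, so its discriminant $T$ as a binary sextic has weight $20$.

Step 1. {\em Coordinates.} Let $s_1,\ldots,s_4\in K$ represent the four zeros of $\det H$. Since $K$ has no nonzero real point, we may take $s_3=\bar s_1$ and $s_4=\bar s_2$. Write $H(s_j)=w_jw_j^T$ with $w_j=(\alpha_j,\beta_j)^T$, where $w_3=\bar w_1$ and $w_4=\bar w_2$. The $w_j$ are pairwise nonproportional, and
\[\sigma(s_j)=\ell_j^2,\qquad \ell_j=\tfrac12\,s_j\cdot(\beta_jb_1-\alpha_jb_2).\]
The map $s\mapsto H(s)$ is a linear isomorphism. Hence $s_j\cdot b_i=B_i(w_j)$, where $B_i$ runs through all binary quadratic forms as $b_i$ varies. So $2\ell_j$ is the value at $w_j$ of $\beta B_1-\alpha B_2$, which is an arbitrary binary cubic. Thus $\ell_1,\ldots,\ell_4$ are independent linear forms in $b$. Complete them to a basis by $\ell_5,\ell_6$.

Complete the four evaluations at the $s_j$ to linear coordinates on $V_3$ by $u_1,u_2,u_3$. As $c$ varies, $(s\cdot c)\det H$ runs through all elements of $V_3$ that vanish at the $s_j$. Hence $\ell_1,\ldots,\ell_6,u_1(\sigma),u_2(\sigma),u_3(\sigma)$ are polynomial coordinates on $\C^9$. In them,
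\begin{equation}\label{eq:cover}
\sigma=(\ell_1^2,\ldots,\ell_4^2,u_1,u_2,u_3).
\end{equation}
A sextic with a multiple root is $\lambda^2g$, with $\lambda$ a linear and $g$ a quartic binary form. Up to squares, its values at the $s_j$ are four nonproportional linear forms in $g$. By Lemma \ref{lem:std}(2), $T$ is irreducible.

Step 2. {\em Factorization of $M_3$.} Let $R$ be the resultant of the three conics in $A$. It has weight $8$. Every triple of conics with independent quadratic parts is uniquely $GA$, with $G\in GL_3(\C)$ and $A$ as above, and its resultant is $(\det G)^4R$. The generic resultant is irreducible, so $R$ is irreducible too. Its zeros are given by $c=-q(x,y)-b_1x-b_2y$, so the real ones are Zariski dense among them.

Suppose $M_3=0$ and $R\ne0$. Then $|A|^2=0$ has a singular point $\xi\in\C^2$, and $s=A(\xi)\in K\setminus\{0\}$. The conic $s\cdot A$ is singular at $\xi$. Hence $\det\Gamma(s)=0$, and ${\rm adj}\,\Gamma(s)$ is a multiple of $(\xi,1)^T(\xi,1)$. The derivative of $\det\Gamma$ at $s$ in a direction $s'$ is therefore a multiple of $s'\cdot A(\xi)=s'\cdot s$. This is zero when $s'$ is tangent to $K$, so $T=0$.

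It follows that $M_3$ is a constant times $R^aT^{a'}$ with $8a+20a'=36$. The only solution is $(a,a')=(2,1)$. Rescale $T$ so that $M_3=R^2T$; then $T$ is real and nonnegative. By Lemma \ref{lem:zeros}(4), it suffices to prove that $T$ is stubborn.

Step 3. {\em Real zeros of $T$.} Let $W$ be the set of $(\varphi,\psi,b,c)$ with $\varphi,\psi\in V_1$, $\sigma(b,c)=\varphi^2\psi$ and all $\sigma(s_j)\neq0$. By \eqref{eq:cover}, $W$ is the product of $\C^2$ with the cover $\ell_j^2=\varphi(s_j)^2\psi(s_j)$ of an open subset of $V_1\times V_1$. So $W$ is smooth, and it is irreducible by Lemma \ref{lem:std}(2).

Complex conjugation has a fixed point on $W$. Indeed, take real $\varphi,\psi$ that do not vanish at the $s_j$. For real $b$ we have $\ell_3=\bar\ell_1$ and $\ell_4=\bar\ell_2$, so by independence $(\ell_1,\ell_2)$ takes all values in $\C^2$. Choose a real $b$ with $\ell_j^2=(\varphi^2\psi)(s_j)$ for all $j$. Then $\sigma(b,0)-\varphi^2\psi=(s\cdot c)\det H$ for a unique $c$, which is real by uniqueness. By Lemma \ref{lem:std}(1), $W$ maps into $\cZ(T)$.

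Step 4. {\em The degree count.} Suppose $T^k=\sum Q_i^2$, and let $Q$ be one of the $Q_i$. It has weight $10k$, so
\[Q=\sum_\nu\ell^\nu Q_\nu(\sigma),\qquad \nu\in\{0,1\}^4\times\mathbb Z_{\ge0}^2,\]
where the $Q_\nu$ are forms on $V_3$ of degree at most $5k$. Let $\sigma_0=\varphi^2\psi$ be nonzero at all $s_j$. By Step 3, $Q$ vanishes to order at least $k$ at every point over $\sigma_0$. Near $\sigma_0$, we may regard $\ell_1,\ldots,\ell_4$ as nonvanishing holomorphic functions of $\sigma$. Varying their signs and the values of $\ell_5,\ell_6$ separates the terms of the sum. So each $Q_\nu$ vanishes to order at least $k$ at $\sigma_0$, and by density at every $\varphi^2\psi$.

Fix a binary linear form $\lambda$. The form $g\mapsto Q_\nu(\lambda^2g)$ on binary quartics vanishes to order at least $k$ wherever $g$ has a multiple root. It is thus divisible by the $k$-th power of the discriminant of $g$, which has degree $6k>5k$. So it is zero. Hence $Q$ vanishes on $T=0$, and Lemma \ref{lem:descent} applies.
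\end{proof}

\subsection{The classification}

Put $\kappa(3)=3$, and $\kappa(r)=2$ for $r\ge4$.

\begin{thm}\label{thm:main}
Let $n\ge2$ and $m,r\ge1$. Then $\Delta=\Delta_{n,m,r}$ is SOS if and only if $(n,m,r)$ is in the list \eqref{eq:list}. In every other case there is a real tuple $A_0\ne0$ such that, for every odd $k\ge1$, $\Delta^k$ is not SOS in $\R[[A-A_0]]$. In particular, $h\Delta^k$ is not SOS for any real polynomial $h$ with $h(A_0)\ne0$.
\end{thm}
\begin{proof}
By Proposition \ref{prop:sos}, we may assume that $(n,m,r)$ is outside the list. There are two cases.

(1) $n=2$, $r\ge3$ and $m\ge\kappa=\kappa(r)$. Take
\begin{equation}\label{eq:A0}
A_0=t^\kappa U(t),\qquad U(0)=e,\qquad |U|^2\text{ squarefree of degree }2(m-\kappa).
\end{equation}
For instance, $U=(1,t^{m-\kappa},0,\ldots,0)$ works if $m>\kappa$, and $U=e$ works if $m=\kappa$. Lemma \ref{lem:local} applies with $B=et^\kappa$. If $\Delta^k$ were SOS at $A_0$, then $M_1^k$ (for $r\ge4$) or $M_2^k$ (for $r=3$) would be SOS. This contradicts Proposition \ref{prop:1} or \ref{prop:2}.

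(2) $r\ge n\ge3$ and $m\ge2$. We construct $A_0$ for $r=n$; for larger $r$, append zeros. Name the affine variables $x,y,z_1,\ldots,z_{n-3}$. Let $L$ be the space of polynomials of degree at most $m$ without the monomials $1,x,y$.

The homogenized elements of $L$ have no common zero in the complement $X\subset\C^n$ of the $x_n$-axis. So the evaluation map $L^n\times X\to\C^n$ is a submersion. By generic smoothness, a general $A\in L^n$ is transversal on $X$ to $\{0\}$ and to the smooth part of the cone $|v|^2=0$. Then $A^{-1}(0)\cap X$ is discrete and invariant under scaling, hence empty. It follows that $|A|^2=0$ is smooth in $X$. The same argument works inside $x_n=0$. Thus (a) and (b) of Lemma \ref{lem:local} hold on a nonempty Zariski open set $\Omega\subset L^n$, which we may take to be $O(n)$-invariant.

The linear part of a real $A\in L^n$ has rank at most $n-3$. After an orthogonal transformation, its first three components have no linear terms. So $\Omega$ meets the subspace of such tuples, and a general real element $A_0$ of this subspace lies in $\Omega$. Give $x,y$ weight $1$ and the $z_j$ weight $2$. The lowest part of $A_0$ has weight $2$ and equals
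\[B=(q_1,\,q_2,\,q_3,\,z_1'+q_4,\,\ldots,\,z'_{n-3}+q_n).\]
Here the $q_j$ are quadratic forms in $x,y$, the triple $(q_1,q_2,q_3)$ is general, and the $z_j'$ are independent linear forms in the $z_j$. Take the last $n-3$ components of $B$ as new variables. This shows that (c) holds, and that $N(|B+C|^2)=M_3$ for $C=(b_1x+b_2y+c,0,\ldots,0)$. By Lemma \ref{lem:local} and Proposition \ref{prop:3}, $\Delta^k$ is not SOS at $A_0$.

Finally, suppose that $h\Delta^k$ is SOS and $h(A_0)\ne0$. Since $\Delta$ is positive on a dense set, $h(A_0)>0$. Then $h$ is the square of a unit in $\R[[A-A_0]]$, and we again have a contradiction.
\end{proof}

\section{Solving Problems 2 and 3}\label{se:6}

\subsection{Problem 2}

By Proposition \ref{prop:sos}, only $r\ge3$ needs attention.

\begin{thm}\label{thm:points}
Let $r\ge3$, and let $A_0\ne0$ be a real tuple of binary forms of degree $m$. Then $\Delta=\Delta_{2,m,r}$ is SOS in $\R[[A-A_0]]$ if and only if the components of $A_0$ have no common zero in $\mathbb P^1(\R)$ of multiplicity at least $\kappa(r)$. If they have one, no odd power of $\Delta$ is SOS in that ring.
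\end{thm}
\begin{proof}
Suppose there is such a zero, and move it to $t=0$ by $SL_2(\R)$. Let $\Delta^k$ be SOS at $A_0$ with $k$ odd. By the approximation theorem of \citet{Artin}, a real analytic system with a formal solution has a convergent one. So $\Delta^k$ is SOS at all real points near $A_0$. Up to scaling and $O(r)$, some of these points have the form \eqref{eq:A0}. This contradicts case (1) in the proof of Theorem \ref{thm:main}.

Suppose there is no such zero. After a change of variables, $|A_0|^2$ has degree $2m$ in $t$. Let $\mathcal O=\R[[A-A_0]]$, with maximal ideal $\mathfrak m$. By Hensel's lemma,
\[|A|^2=\lc(|A|^2,t)\,w\bar w\prod_jf_j .\]
Here the monic polynomial $w$ collects the roots in the upper half plane. Each $f_j\in\mathcal O[t]$ is monic and congruent to $(t-t_j)^{2\mu_j}$ modulo $\mathfrak m$, where $t_j$ is a real zero of $A_0$ of multiplicity $\mu_j<\kappa(r)$. So $\Delta$ is a square times
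\[(-1)^{\deg w}\discrim(w\bar w,t)\prod_j(-1)^{\mu_j}\discrim(f_j,t).\]
The triples $(2,\deg w,2)$ and $(2,\mu_j,r)$ are in the list \eqref{eq:list}. It therefore suffices to write $f_j=|P|^2$ with $P\in\mathcal O[t]^r$ of degree $\mu=\mu_j$.

Assume $t_j=0$. We multiply $A$ by units and orthogonal matrices over $\mathcal O[[t]]$, which changes $|A|^2$ only by a unit. By Gram--Schmidt over $\R[[t]]$, we first arrange $A\equiv et^\mu$ modulo $\mathfrak m$. Suppose that
\[A=t^\mu(e+\alpha e+V)+(\text{terms of degree}<\mu),\]
where $V\cdot e=0$ and $\alpha,V$ have coefficients in $\mathfrak m^\nu$ for some $\nu\ge1$. Multiplication by $\exp(-\alpha I-Ve^T+eV^T)$ gives the same form with $\nu+1$ in place of $\nu$. In the limit we obtain $P=et^\mu+(\text{terms of degree}<\mu)$. By uniqueness in the Weierstrass preparation theorem, $|P|^2=f_j$.
\end{proof}

\begin{rem}
The positive half of Theorem \ref{thm:points} concerns formal power series only. We do not claim that there is a polynomial denominator not vanishing at $A_0$. \citet{Benoist} showed that these two properties differ in general.
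\end{rem}

\subsection{Problem 3}

\begin{thm}\label{thm:three}
For all sufficiently small $\varepsilon>0$, the discriminant in $t$ of
\[f_\varepsilon=(t^2-x)^2+\varepsilon\left(2(1-xy)^2+2t^2(1-y)^2+(1+xy+t+ty)^2\right)\]
is nonnegative but not SOS in $\R[x,y]$.
\end{thm}
\begin{proof}
Nonnegativity follows from Lemma \ref{lem:prod}. By \eqref{eq:S}, $\discrim(f_\varepsilon,t)=256\varepsilon^2x^2P+O(\varepsilon^3)$, where
\[P=G^2-4x(1+y)^2(1+xy)^2,\qquad G=3+3x-4xy+3xy^2+3x^2y^2 .\]
The SOS polynomials of bounded degree form a closed cone. By Lemma \ref{lem:zeros}(4), it is therefore enough to show that $P$ is not SOS.

The exponents $(i,j)$ of $P$ satisfy $0\le j\le4$ and $0\le2i-j\le4$. If $P=\sum Q_i^2$, the exponents of the $Q_i$ lie in half of this parallelogram \citep{Reznick}. So each $Q_i$ has the form
\[Q=c_0+c_1x+c_2xy+c_3xy^2+c_4x^2y^2.\]
Now $P$, and hence $Q$, vanishes at $(-3,-1)$, $(-\frac13,-1)$, $(-\frac13,3)$ and $(-3,\frac13)$. Thus, for some $\alpha$ and $\beta$,
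\[Q(x,-1)=\alpha(3+10x+3x^2),\qquad -yQ(-1/y,y)=\beta(3-10y+3y^2).\]
Comparing coefficients gives $c_0=c_4=3\alpha$, $c_1=c_3=3\beta$, $6\beta-c_2=10\alpha$ and $6\alpha-c_2=10\beta$. So $\alpha=\beta$ and $Q=\alpha G$. Then $P$ is a constant multiple of $G^2$. Setting $x=0$ shows that the constant is $1$, which is absurd.
\end{proof}

Two variables do not suffice, because a nonnegative polynomial in one variable is SOS. This solves Problem 3. By Proposition \ref{prop:sos}, the degree four in $t$ is also the least possible, and in that degree so is the number of squares. The proof does not give a numerical threshold for $\varepsilon$.

\section{An example}\label{se:7}

The discriminant of a real symmetric matrix is SOS. The discriminant of a general quaternionic matrix is also semi-definite, but it behaves differently.

\begin{ex}
Let $X$ be an $m\times m$ quaternionic matrix with $m\ge2$. Let $\chi_X$ be the characteristic polynomial of the associated complex $2m\times2m$ matrix. It is real and nonnegative on $\R$, so $(-1)^m\discrim(\chi_X,t)$ is a nonnegative form in $4m^2$ real variables. We claim that this form is stubborn.

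For $m=2$, take $X=\left(\begin{smallmatrix}0&1\\-a_0&-a_1\end{smallmatrix}\right)$. Then $\chi_X$ is the quaternion norm of $t^2+a_1t+a_0$, and Proposition \ref{prop:1} applies. For $m>2$, take the block diagonal matrix with blocks $\varepsilon X,i,2i,\ldots,(m-2)i$, where $X$ is $2\times2$. The lowest coefficient in $\varepsilon$ of its signed discriminant is a positive multiple of $\discrim(\chi_X,t)$. The claim follows from Lemma \ref{lem:zeros}(1).
\end{ex}

\end{document}
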